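# The Exact Price of Stability for a Scalar Linear Focus in Gaussian Models, with an Application to Partially Linear Single-index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Model averaging is often recommended because model selection is unstable. This paper determines what stability costs. We consider a Gaussian mean of any dimension, with known covariance, and a scalar linear focus parameter. An estimator is called $L$-stable if its Lipschitz constant is at most $L$ times that of the full-model estimator. For every estimator and every $L>1$, we construct a nonrandomized $L$-stable estimator which, with $\{L/(L-1)\}^2$ times as many observations, is stochastically at least as close to the focus at every parameter value. Its risk is therefore no larger under any bowl-shaped loss. Applied to confidence limits, the construction preserves coverage exactly. The factor $\{L/(L-1)\}^2$ cannot be lowered, even for pretest estimators under squared error. For vector linear foci and squared error, the factor $\{(L+1)/(L-1)\}^2$ suffices. No dimension-free result holds for general Lipschitz foci. An asymptotic version covers model average estimators in partially linear single-index models under local misspecification.

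**Keywords:** Focus parameter; Frequentist model averaging; Lipschitz stability; Nuisance parameters; Stochastic domination

## 1 Introduction

Partially linear single-index models (PLSIM) combine an unknown function of one linear index with a linear term in further covariates (Carroll et al., 1997; Liang et al., 2010). The analyst usually cares about one quantity, the focus parameter, and is unsure which covariates to keep. Following Claeskens and Hjort (2003) and Hjort and Claeskens (2003), Yu et al. (2013) developed the focused information criterion (FIC) and frequentist model averaging for this setting. A main motivation was stability, since a slight change in the data can change the selected model. Their theorems describe limit distributions. They leave open how stable a focused estimator can be, and how much accuracy must be given up for it.

Several authors have studied questions of this kind. Breiman (1996) documented the instability of subset selection and proposed averaging over perturbed data. Bühlmann and Yu (2002) and Efron (2014) analyzed the resulting smoothing. Soloff et al. (2024) proved that bagging gives every algorithm with bounded output an average leave-one-out stability. Chakraborty et al. (2026) studied minimax risks under stability constraints, and Iverson et al. (2026) studied how sensitive accurate estimators of a Gaussian mean must be to the replacement of observations.

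Neither bagging nor smooth weights give a universal bound on the response to a small perturbation, as Section 4 shows. Nuisance parameters add a second difficulty. A focused estimator gains its accuracy by borrowing from other coordinates of the data, so it may be unstable in any direction, while its risk is measured in only one. A guarantee for the total error of the parameter vector does not preserve the risk for the focus.

We solve the problem for a scalar linear focus in the Gaussian model with known covariance. This model covers normal linear regression with known variance, and it is the limit experiment behind FIC. Every estimator can be replaced by one whose Lipschitz constant is at most $L$ times that of the full-model estimator, with no loss of accuracy at any parameter value, if the sample size is multiplied by

$$\left(\frac{L}{L-1}\right)^2 .$$

No smaller factor works for all estimators. The factor does not depend on the dimension or on the candidate models, and one construction serves all bowl-shaped losses. We know of no earlier result that gives worst-case stability together with pointwise domination for an arbitrary focused estimator.

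The construction uses two known ideas. Replacing a test by a one-sided conditional test of the same conditional size is a device of Matthes and Truax (1967), and Pfanzagl (1979) inverted conditional tests to obtain optimal median unbiased estimators. The probit of a Gaussian-smoothed probability is Lipschitz (Bakry and Ledoux, 1996), a fact that also underlies randomized smoothing (Cohen et al., 2019; Salman et al., 2019). We show that the conditional tests become nested when they are transferred to a smaller noise level, and that inverting them gives the optimal universal Lipschitz constant.

Section 2 defines the estimator, and Section 3 states the main results. Section 4 gives examples, Section 5 treats PLSIM, and Section 6 discusses limitations. Proofs are collected in the Appendix.

## 2 Model Framework and Estimation

Throughout, $\xi$ is a standard normal vector, $\Phi$ is the standard normal distribution function and $\|\cdot\|$ is the Euclidean norm. For known $\sigma>0$ and $0<\lambda<1$, we compare the experiments

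$$Y=\theta+\sigma\xi \qquad\text{and}\qquad Y_\lambda=\theta+\lambda\sigma\xi,\qquad \theta\in\mathbb R^d. \tag{2.1}$$

If $Y$ is the mean of $n$ normal observations, then $Y_\lambda$ corresponds to $n/\lambda^2$ observations. Any known nonsingular covariance reduces to (2.1) by standardization.

The focus parameter is $\mu=c^T\theta$ with $c\ne0$, and the full-model estimator is $y\mapsto c^Ty$. An estimator $f$ is called *$L$-stable* if

$$|f(y)-f(y')|\le L\|c\|\,\|y-y'\|\qquad\text{for all }y,y'\in\mathbb R^d. \tag{2.2}$$

The full-model estimator is 1-stable. Condition (2.2) concerns every data set and every perturbation, including one chosen after seeing the data.

For real random variables $U$ and $V$, write $U\preceq_\mu V$ if

$$\Pr(U>t)\le \Pr(V>t)\ \text{ for } t\ge\mu,\qquad \Pr(U>t)\ge \Pr(V>t)\ \text{ for } t\le\mu. \tag{2.3}$$

Under the quantile coupling, $U$ then lies between $\mu$ and $V$ almost surely. Hence $E\ell(U-\mu)\le E\ell(V-\mu)$ for every bowl-shaped loss, meaning every $\ell\ge0$ that is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. The loss need not be convex or symmetric.

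Let $g:\mathbb R^d\to\mathbb R$ be any Borel estimator intended for $Y$. It may involve screening, tuning, selection and averaging. Put $P=cc^T/\|c\|^2$. For a trial value $t$ of the focus, generate

$$Y^*_{t,y}\sim N\!\left(y+\frac{(t-c^Ty)\,c}{\|c\|^2},\ \sigma^2\{P+(1-\lambda^2)(I-P)\}\right),$$

and let $p(t,y)=\Pr\{g(Y^*_{t,y})>t\}$. Thus $p(t,y)$ is a bootstrap probability that $g$ overestimates the focus when the focus equals $t$. The *stabilized estimator* is

$$g_\lambda(y)=\sup\left\{t:\ t-\lambda\sigma\|c\|\,\Phi^{-1}\{p(t,y)\}<c^Ty\right\}, \tag{2.4}$$

where $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$.

The function of $t$ in (2.4) increases at rate at least $1-\lambda$, whatever $g$ is; see (A.2). So $g_\lambda(y)$ can be located by one-dimensional bisection, with $g$ used only as a black box.

## 3 Stability and Accuracy of Focused Estimators

### 3.1 Scalar Focus Parameters

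**Theorem 1** *In model (2.1), let $\mu=c^T\theta$, $L>1$ and $\lambda=1-1/L$. For every Borel $g:\mathbb R^d\to\mathbb R$, the following hold.*

*(a) $g_\lambda$ is finite and $L$-stable.*

*(b) For every $\theta$, $g_\lambda(Y_\lambda)\preceq_\mu g(Y)$. Moreover,*

$$\Pr\{g_\lambda(Y_\lambda)>\mu\}=\Pr\{g(Y)>\mu\},\qquad \Pr\{g_\lambda(Y_\lambda)<\mu\}=\Pr\{g(Y)<\mu\}.$$

*(c) Let $f$ be any Borel estimator, stable or not, with $\Pr\{f(Y_\lambda)>\mu\}=\Pr\{g(Y)>\mu\}$ for all $\theta$. Then $g_\lambda(Y_\lambda)\preceq_\mu f(Y_\lambda)$ for all $\theta$.*

Part (b) has no remainder term. If $g$ has very small risk near a submodel, that gain is kept in full. Part (c) says that $g_\lambda$ is the most accurate estimator in the larger sample with the same overestimation probabilities as $g$. Stability thus arises without being imposed as a constraint.

The map $g\mapsto g_\lambda$ preserves order, so it also acts on confidence intervals.

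**Corollary 1** *In the setting of Theorem 1, let $g^-\le g^+$ be real-valued confidence limits. Then $g^-_\lambda\le g^+_\lambda$ are $L$-stable, and for every $\theta$,*

$$\Pr\{g^-_\lambda(Y_\lambda)\le\mu\le g^+_\lambda(Y_\lambda)\}=\Pr\{g^-(Y)\le\mu\le g^+(Y)\}.$$

*Each new limit is at least as close to $\mu$ as the old one, in the sense of (2.3).*

There is also a comparison at equal sample sizes. For $\Theta\subset\mathbb R^d$, let $M(\Theta)$ be the minimax mean squared error for $c^T\theta$ based on $Y$. Let $M_L(\Theta)$ be the same quantity over $L$-stable estimators.

**Corollary 2** *If $\Theta$ is star-shaped and $L>1$, then $M_L(\Theta)\le\{L/(L-1)\}^2M(\Theta)$.*

This covers every convex set and every union of linear submodels.

### 3.2 The Price Cannot Be Lowered

The extremal estimators are ordinary selection rules. For $\kappa>0$, define the pretest estimator

$$g^{(\kappa)}(y)=c^Ty\;1\{|c^Ty|>\kappa\sigma\|c\|\}.$$

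**Theorem 2** *In model (2.1), let $L>0$ satisfy $L(1-\lambda)<1$, and let $C\ge1$. For all sufficiently large $\kappa$, no $L$-stable estimator $f$ satisfies*

$$E\{f(Y_\lambda)-\mu\}^2\le C\,E\{g^{(\kappa)}(Y)-\mu\}^2\qquad\text{for all }\theta\in\operatorname{span}(c).$$

By Theorems 1 and 2, every estimator has an $L$-stable replacement with no larger mean squared error if and only if $\lambda\le1-1/L$. Allowing a fixed multiple of the risk does not move this boundary. For $L\le1$, no fixed multiple of the sample size is enough.

### 3.3 Vector and Nonlinear Focus Parameters

Weighted versions of FIC combine several linear foci in a quadratic loss $\|\hat\mu-A\theta\|^2$. Applying Theorem 1 to each coordinate would give a Lipschitz bound that grows with the number of foci. A different construction avoids this.

**Theorem 3** *In model (2.1), let $A$ be a $k\times d$ matrix with operator norm 1, let $L>1$, and put $\lambda=(L-1)/(L+1)$. For every Borel $g:\mathbb R^d\to\mathbb R^k$, there is an $L$-Lipschitz $f:\mathbb R^d\to\mathbb R^k$ such that*

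$$E\|f(Y_\lambda)-A\theta\|^2\le E\|g(Y)-A\theta\|^2\qquad\text{for all }\theta.$$

Theorem 2 applies along a leading singular direction of $A$. Hence, for every such $A$, the best sample size factor lies between $\{L/(L-1)\}^2$ and $\{(L+1)/(L-1)\}^2$. The additional fraction of data is of exact order $1/L$ as $L\to\infty$.

Linearity of the focus cannot be weakened to a Lipschitz condition.

**Theorem 4** *In model (2.1), let $\sigma=1$, $d\ge4096$ and $g(y)=(\|y\|^2-d)_+^{1/2}$. If $f$ is $L$-Lipschitz and $E\{f(Y_\lambda)-\|\theta\|\}^2\le E\{g(Y)-\|\theta\|\}^2$ for all $\theta$, then $L\ge\lambda d^{1/4}/6$.*

## 4 Examples

Take $\sigma=1$ and $c=(1,0,\dots,0)^T$. The sample size factor in Theorem 1 is 4 for $L=2$, about 1.56 for $L=5$, and 1.21 for $L=11$.

*Smoothed AIC.* Averaging the model $\theta=0$ and the full model with AIC weights gives

$$g(y)=\frac{y_1}{1+\exp(d-\|y\|^2/2)}.$$

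At $y=(\sqrt{2d},0,\dots,0)^T$, the derivative in $y_1$ is $(d+1)/2$. Smooth weights therefore give no dimension-free stability, whereas $g_\lambda$ is $L$-stable for every $d$.

*Pretesting.* Bagging $g^{(\kappa)}$ with Gaussian noise of fixed variance leaves a maximal slope that grows linearly in $\kappa$. For $t\ge0$ we have $\Phi^{-1}\{p(t,y)\}=-(\kappa-t)_+$, and for $t<0$ the value is $(\kappa+t)_+$. Hence (2.4) gives

$$g^{(\kappa)}_\lambda(y)=\operatorname{sign}(y_1)\min\left\{|y_1|,\ \frac{(|y_1|-\lambda\kappa)_+}{1-\lambda}\right\}.$$

This is the firm shrinkage rule of Gao and Bruce (1997). Formula (2.4) extends the passage from hard to firm thresholding to arbitrary estimators with nuisance parameters.

*Wald limits.* The limits $y_1\pm z$ are mapped to $y_1\pm\lambda z$, which are the Wald limits for the larger sample.

## 5 Application to Partially Linear Single-index Models

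Consider independent observations from

$$Y_i=\eta(Z_i^T\alpha)+X_i^T\beta+\varepsilon_i .$$

Let $\gamma\in\mathbb R^m$ collect the coefficients of the uncertain covariates, and let $\mu$ be a smooth scalar function of $(\alpha,\beta)$. Under local misspecification, $\gamma=\delta/\sqrt n$. Write $(\hat\mu_n,\hat\gamma_n)$ for the full-model profile least squares estimator, and $V$ for its asymptotic covariance, with blocks $V_{ij}$.

Theorems 1 and 3 of Yu et al. (2013) give asymptotic normality of the full-model estimator. For weights such as those of smoothed FIC, they also give an expansion of the form

$$\hat\mu_n^{\rm avg}=\hat\mu_n+n^{-1/2}H(\sqrt n\,\hat\gamma_n;\Psi)+o_p(n^{-1/2}). \tag{5.1}$$

Here $H$ is determined by the weights, and $\Psi$ collects finitely many population quantities, including $V$. We take these properties as hypotheses, stated in Section A.1. The errors need not be normal.

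For $y=(y_0,y_*)\in\mathbb R\times\mathbb R^m$, set

$$c^T=\left((V_{11}-V_{12}V_{22}^{-1}V_{21})^{1/2},\ V_{12}V_{22}^{-1/2}\right),\qquad g(y)=c^Ty+H(V_{22}^{1/2}y_*;\Psi).$$

Apply (2.4) with $\sigma=1$. Section A.6 shows that the result has the form $g_\lambda(y)=c^Ty+H_\lambda(V_{22}^{1/2}y_*;\Psi)$. For a sample of size $N$, define

$$\tilde\mu_N=\hat\mu_N+(\lambda\sqrt N)^{-1}H_\lambda(\lambda\sqrt N\,\hat\gamma_N;\hat\Psi_N).$$

**Theorem 5** *Assume conditions (i)–(iii) in Section A.1. Let $L>1$ and $\lambda=1-1/L$.*

*(a) Fix $\delta$. Under $\gamma=\delta/\sqrt n$, $\sqrt n(\hat\mu_n^{\rm avg}-\mu)$ converges in distribution to a variable $W$. Under $\gamma=\delta/(\lambda\sqrt N)$, $\lambda\sqrt N(\tilde\mu_N-\mu)$ converges in distribution to a variable $W_\lambda$. These limits satisfy $W_\lambda\preceq_0W$.*

*(b) With $\hat\Psi_N$ held fixed, changing $(\hat\mu_N,\hat\gamma_N)$ by a vector $v$ in the range of $\hat V$ changes $\tilde\mu_N$ by at most $L(\hat V_{11}\,v^T\hat V^-v)^{1/2}$, where $\hat V^-$ is the Moore–Penrose inverse.*

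When $N=n/\lambda^2$, the two statements in (a) have the same true parameter and the same scaling. For $\hat\mu_N$ itself, the sharp bound of the form in (b) has $L=1$.

There is also a finite-sample statement for a fixed design and normal errors of known variance. Let $\theta$ be the vector of mean responses. Let $\mu$ be any focus, possibly involving $\eta$, and let $c^TY$ be a linear estimator with $|c^T\theta-\mu|\le b$. Theorem 1 applies to the entire procedure $g$, including its choice of bandwidth. Since $g_\lambda(Y_\lambda)$ can be coupled to lie between $c^T\theta$ and $g(Y)$,

$$\Pr\{|g_\lambda(Y_\lambda)-\mu|>x\}\le\Pr\{|g(Y)-\mu|>x\}\qquad\text{for all }x\ge b.$$

## 6 Discussion

In the Gaussian model, the choice of a focused estimator and its stabilization can be separated. One may choose a selection or averaging rule for accuracy alone and then apply (2.4). For a scalar linear focus, the worst-case cost of the second step is now known exactly.

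The results have limits. The finite-sample theorems need Gaussian noise with known covariance. Theorem 5 compares limit distributions, and its stability bound holds the estimated population quantities fixed. The stabilized estimator is not constrained to be a convex combination of submodel estimators. The theorems use the exact probability $p(t,y)$, whose probit is hard to approximate by plain Monte Carlo when $p(t,y)$ is very close to 0 or 1. Finally, we have not determined the exact factor for vector foci.

## Appendix: Proofs of Theorems

### A.1 Assumptions

Theorems 1–4 need only the conditions in their statements. Theorem 5 uses the following, for each fixed $\delta$, under $\gamma=\delta/\sqrt n$.

(i) $\sqrt n(\hat\mu_n-\mu,\hat\gamma_n-\gamma)\xrightarrow{d}N(0,V)$, where $V$ does not depend on $\delta$, $V_{11}>0$ and $V_{22}$ is positive definite.

(ii) Expansion (5.1) holds with a Borel function $H$ and a value $\Psi$, neither depending on $\delta$. For Lebesgue almost every $D$, $H$ is jointly continuous at $(D;\Psi)$.

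(iii) $\hat\Psi_n\to\Psi$ in probability. Its component $\hat V$ is positive semidefinite, with $\hat V_{11}>0$ and $\hat V_{22}$ positive definite.

### A.2 Proof of Theorem 1 and Its Corollaries

By rotation and scaling, take $\sigma=1$ and $c=(1,0,\dots,0)^T$. Write $y=(x,z)$ and $\xi=(\xi_1,\xi_2)$, where $x$ and $\xi_1$ are scalars. Put $s=(1-\lambda^2)^{1/2}$, and define the extended real numbers

$$G_t(x,z)=\Phi^{-1}\big[\Pr\{g(x+\xi_1,z+s\xi_2)>t\}\big],\qquad R_z(t)=t-\lambda G_t(t,z).$$

Then $g_\lambda(x,z)=\sup\{t:R_z(t)<x\}$.

*Step 1: a basic inequality.* By the Neyman–Pearson lemma, a test of $N(u,I)$ against $N(u',I)$ with size $\pi$ has power at most $\Phi\{\Phi^{-1}(\pi)+\|u'-u\|\}$. This includes $\pi\in\{0,1\}$, since the two laws are equivalent. Apply it to the test $1\{g(w_1,sw_2)>t\}$, with $u=(x,z/s)$ and $u'=(x',z'/s)$. Since $G_t$ is nonincreasing in $t$, we obtain

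$$G_{t'}(x',z')\le G_t(x,z)+\{(x'-x)^2+\|z'-z\|^2/s^2\}^{1/2}\qquad(t'\ge t). \tag{A.1}$$

Consequently, for $\Delta=t'-t\ge0$,

$$R_{z'}(t')\ge R_z(t)+\Delta-\lambda\{\Delta^2+\|z'-z\|^2/s^2\}^{1/2}. \tag{A.2}$$

In particular, $R_z(t')\ge R_z(t)+(1-\lambda)\Delta$.

*Step 2: inversion.* The estimator $g$ is real-valued, and nonsingular normal laws are equivalent. Hence $G_t<\infty$ everywhere for some $t$, and $G_t>-\infty$ everywhere for some $t$. By Step 1, $R_z(t)\to\pm\infty$ as $t\to\pm\infty$. Therefore $g_\lambda$ is finite.

As $t'\downarrow t$, we have $G_{t'}(t,z)\to G_t(t,z)$. By (A.1), $G_{t'}(t',z)$ lies between $G_{t'}(t,z)\pm(t'-t)$. Thus $R_z$ is right-continuous as well as nondecreasing, and

$$g_\lambda(x,z)>t\quad\Longleftrightarrow\quad x>R_z(t). \tag{A.3}$$

*Step 3: stability.* Suppose $t=g_\lambda(x,z)<t'<g_\lambda(x',z')$. Put

$$\Delta=t'-t,\qquad a=x'-x,\qquad b=\|z'-z\|,\qquad r=(a^2+b^2)^{1/2}.$$

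By (A.3), $R_z(t)\ge x$ and $R_{z'}(t')<x'$. Then (A.2) gives

$$\Delta-a\le\lambda(\Delta^2+b^2/s^2)^{1/2}.$$

If $\Delta\le a$, then $\Delta\le r\le Lr$. Otherwise, square both sides and multiply by $s^2$. This gives $s^4\Delta^2-2s^2a\Delta+s^2a^2\le\lambda^2b^2$. Adding $\lambda^2a^2$ to both sides yields

$$(s^2\Delta-a)^2\le\lambda^2r^2 .$$

Hence $(1-\lambda^2)\Delta\le a+\lambda r\le(1+\lambda)r$, that is, $\Delta\le r/(1-\lambda)=Lr$. Letting $t'\uparrow g_\lambda(x',z')$ proves (a).

*Step 4: domination.* Write $\theta=(\mu,\theta_2)$ and $U=\theta_2+\lambda\xi_2$. Condition on $U$ and use (A.3) to get

$$\Pr\{g_\lambda(Y_\lambda)>t\}=E\,\Phi\{G_t(t,U)+(\mu-t)/\lambda\}. \tag{A.4}$$

Since $\lambda^2+s^2=1$, we also have

$$\Pr\{g(Y)>t\}=E\,\Phi\{G_t(\mu,U)\}. \tag{A.5}$$

By (A.1), $G_t(t,U)$ lies between $G_t(\mu,U)\pm|t-\mu|$. Because $1/\lambda>1$, the argument of $\Phi$ in (A.4) is at most that in (A.5) when $t\ge\mu$. It is at least that in (A.5) when $t\le\mu$. This proves (2.3).

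The two probabilities also differ by at most $(1+1/\lambda)|t-\mu|$. Taking $t=\mu$, and then letting $t\uparrow\mu$, gives the two equalities in (b).

*Step 5: optimality.* Fix $t$, and let $\pi_f(z)=\Pr\{f(t+\lambda\xi_1,z)>t\}$. The hypothesis of (c) at $\theta=(t,\theta_2)$, together with (A.5), gives

$$E\big[\pi_f(U)-\Phi\{G_t(t,U)\}\big]=0\qquad\text{for all }\theta_2 .$$

The normal location family is complete, so $\pi_f(z)=\Phi\{G_t(t,z)\}$ for almost every $z$. For these $z$, the tests $1\{f(x,z)>t\}$ and $1\{x>R_z(t)\}$ have the same size under $x\sim N(t,\lambda^2)$.

By the Neyman–Pearson lemma, under $x\sim N(\mu,\lambda^2)$ the second test rejects at least as often as the first if $\mu\ge t$, and at most as often if $\mu\le t$. Integrating over $U$ proves (c). ∎

*Proof of Corollary 1.* Increasing $g$ increases $p(t,y)$ and hence $g_\lambda$, so $g_\lambda^-\le g_\lambda^+$. Noncoverage is the disjoint union of two events: the lower limit exceeds $\mu$, or the upper limit is below $\mu$. Theorem 1(b) preserves the probability of each. The other claims are Theorem 1(a) and (b). ∎

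*Proof of Corollary 2.* After translation, $\Theta$ is star-shaped about 0. Let $\lambda=1-1/L$, and let $h$ have maximal risk $r$ on $\Theta$ at noise level $\sigma$. Since $\lambda\Theta\subset\Theta$, the estimator $g(y)=h(\lambda y)/\lambda$ has maximal risk at most $r/\lambda^2$ on $\Theta$ at noise level $\sigma/\lambda$. Apply Theorem 1 with $\sigma/\lambda$ in place of $\sigma$. ∎

### A.3 Proof of Theorem 2

Use the normalization of Section A.2. Choose $a>1>b>0$ with $L(a-b\lambda)<a$. At $\theta=0$, the risk of $g^{(\kappa)}$ is

$$E\,\xi_1^21\{|\xi_1|>\kappa\}=\exp\{-\kappa^2/2+o(\kappa^2)\}.$$

At $\theta=a\kappa c$, its risk is at most $1+a^2\kappa^2\Phi\{-(a-1)\kappa\}$, which is at most 2 for large $\kappa$.

Suppose $f$ satisfies the stated bound, and put $\varphi(x)=Ef(x,\lambda\xi_2)$. This function is $L$-Lipschitz. By Jensen's inequality, its risk on $\operatorname{span}(c)$ is no larger than that of $f$. The bound at $a\kappa c$ therefore gives

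$$|\varphi(a\kappa)-a\kappa|\le E|\varphi(a\kappa+\lambda\xi_1)-a\kappa|+L\le\sqrt{2C}+L.$$

At $\theta=0$, the interval $[\lambda b\kappa,\lambda b\kappa+\lambda]$ has probability $\exp\{-b^2\kappa^2/2+o(\kappa^2)\}$ under the law of $\lambda\xi_1$. For large $\kappa$, this exceeds $C$ times the risk of $g^{(\kappa)}$ at 0. So the interval contains a point $x$ with $|\varphi(x)|\le1$, and $x<a\kappa$. Consequently,

$$a\kappa-\sqrt{2C}-L-1\le\varphi(a\kappa)-\varphi(x)\le L(a-b\lambda)\kappa .$$

This fails for all $\kappa$ beyond a bound depending only on $L$, $\lambda$ and $C$. ∎

### A.4 Proof of Theorem 3

We split the observation into two independent Gaussian parts, as in Nemirovski (2000). One part generates candidate values of $g$, and the other reweights them. The weights adapt exponential weighting and Q-aggregation (Leung and Barron, 2006; Dai et al., 2012). An additional quadratic term in the candidate's argument provides stability in the nuisance directions.

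Take $\sigma=1$, and set

$$\nu=\frac{L+1}{2L},\qquad K=\frac{L(L-1)}2,\qquad v=\frac{\lambda^2}{1-\lambda},\qquad T=2K(1-\lambda).$$

Direct calculation gives $1/2<\nu<1$, $\nu L^2=L+K$ and $T=2v/(1-\nu)$.

*Step 1: construction.* For $p\in\mathbb R^k$ and $q\in\mathbb R^d$, let

$$\Lambda(p,q)=T\log\int\exp\left[\frac{p^Tg(z)+q^Tz-(1-\nu)\|g(z)\|^2-K\|z\|^2}{T}\right]dz .$$

This log-Laplace transform is finite everywhere, so it is smooth and convex. Its gradient $(\bar g,\bar z)$ is the mean of $(g(z),z)$ under the probability measure $\rho$ with density proportional to the integrand.

Given $x,u\in\mathbb R^d$, let $(p,q)$ be the unique minimizer of

$$\Lambda(p,q)+\frac{\|p-2Au\|^2}{4\nu}+\frac{\|q-4Kx\|^2}{4K}.$$

The first-order conditions are

$$p=2Au-2\nu\bar g,\qquad q=4Kx-2K\bar z. \tag{A.6}$$

Define $h(x,u)=\bar g$ at this minimizer.

*Step 2: stability.* Let $\Delta$ denote the difference between the values at two inputs. Convexity of $\Lambda$ and (A.6) give

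$$0\le\Delta p^T\Delta\bar g+\Delta q^T\Delta\bar z\le2\|\Delta u\|\|\Delta\bar g\|-2\nu\|\Delta\bar g\|^2+2K\|\Delta x\|^2 .$$

Since $\nu L^2=L+K$, it follows that $\|\Delta\bar g\|\le L\max(\|\Delta x\|,\|\Delta u\|)$.

Put $b_1=(\lambda-\lambda^2)^{1/2}$ and $b_2=\lambda^2/b_1$, and let $\xi'$ be an independent standard normal vector. Then

$$f(y)=E\,h(y+b_1\xi',\,y-b_2\xi')$$

is well defined and $L$-Lipschitz.

*Step 3: risk.* Fix a $\theta$ at which $g$ has finite risk; otherwise there is nothing to prove. The vectors $X=Y_\lambda+b_1\xi'$ and $U=Y_\lambda-b_2\xi'$ are independent, with laws $N(\theta,\lambda I)$ and $N(\theta,vI)$.

Let $\rho$ correspond to the input $(X,U)$, and let $\rho_0=N\{X,(1-\lambda)I\}$. Write $e(z)=g(z)-A\theta$ and $w=A(U-\theta)$, and put

$$\bar e=\int e\,d\rho,\qquad e_0=\int e\,d\rho_0,\qquad m_0=\int\|e\|^2d\rho_0 .$$

Then $Em_0=E\|g(Y)-A\theta\|^2$, so $m_0$ is almost surely finite. By (A.6) and $T=2K(1-\lambda)$,

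$$T\log\frac{d\rho}{d\rho_0}(z)=2(w-\nu\bar e)^Te(z)-(1-\nu)\|e(z)\|^2+2K(X-\bar z)^Tz+\text{const}.$$

Integrate against $\rho-\rho_0$. The left side becomes $T$ times the sum of the two Kullback–Leibler divergences between $\rho$ and $\rho_0$. The term linear in $z$ contributes $-2K\|X-\bar z\|^2\le0$. Hence

$$T\,\mathrm{KL}(\rho\|\rho_0)\le2(w-\nu\bar e)^T(\bar e-e_0)-(1-\nu)\left(\int\|e\|^2d\rho-m_0\right).$$

Now use the identities

$$2\bar e^T(\bar e-e_0)=\|\bar e\|^2+\|\bar e-e_0\|^2-\|e_0\|^2,\qquad \int\|e\|^2d\rho=\|\bar e\|^2+\int\|e-\bar e\|^2d\rho,$$

together with $\|e_0\|^2\le m_0$ and $\nu\ge1-\nu$. They give

$$\|\bar e\|^2\le m_0+\int\psi\,d\rho-T\,\mathrm{KL}(\rho\|\rho_0),\qquad \psi=2w^T(e-e_0)-(1-\nu)\|e-e_0\|^2 .$$

By Jensen's inequality and $\log t\le t-1$,

$$\int\psi\,d\rho-T\,\mathrm{KL}(\rho\|\rho_0)\le T\left\{\int\exp(\psi/T)\,d\rho_0-1\right\}.$$

Given $X$, the vector $w$ is centered normal with covariance at most $vI$. Since $T=2v/(1-\nu)$, we have $E[\exp\{\psi(z)/T\}\mid X]\le1$ for every $z$. Thus $E\|\bar e\|^2\le Em_0$. Finally, $f(Y_\lambda)-A\theta=E(\bar e\mid Y_\lambda)$, and Jensen's inequality completes the proof. ∎

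### A.5 Proof of Theorem 4

We have $\{g(Y)-\|\theta\|\}^2\le\big|\|Y\|^2-d-\|\theta\|^2\big|$. So the risk of $g$ is at most $(2d+4\|\theta\|^2)^{1/2}$.

Put $\tau^2=32/\sqrt d\le1/2$. The risk of $g$ is then at most $2\sqrt d$, both at $\theta=0$ and on average over $\theta\sim N(0,\tau^2I)$. The same bounds hold for $f$. Under this prior, $Y_\lambda$ has the law of $(\lambda^2+\tau^2)^{1/2}\xi$, and $E\|\theta\|^2=32\sqrt d$. The triangle inequality in $L^2$ gives

$$\{Ef(\lambda\xi)^2\}^{1/2}\le\sqrt2\,d^{1/4},\qquad \big[Ef\{(\lambda^2+\tau^2)^{1/2}\xi\}^2\big]^{1/2}\ge3\sqrt2\,d^{1/4}.$$

By the Lipschitz property, these two norms differ by at most

$$L\{(\lambda^2+\tau^2)^{1/2}-\lambda\}\sqrt d\le16L/\lambda .$$

Hence $L\ge\sqrt2\,\lambda d^{1/4}/8\ge\lambda d^{1/4}/6$. ∎

### A.6 Proof of Theorem 5

Let $u=(1,0,\dots,0)^T$. Then $g(y+au)=g(y)+ac^Tu$ for all real $a$. The vector $Y^*_{t+ac^Tu,\,y+au}$ has the law of $Y^*_{t,y}+au$, so $p(t+ac^Tu,y+au)=p(t,y)$. Hence $g_\lambda(y+au)=g_\lambda(y)+ac^Tu$. This shows that $g_\lambda(y)-c^Ty$ depends only on $y_*$, and so $H_\lambda$ is well defined.

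Next we show that $H_\lambda$ is jointly continuous at $(D;\Psi)$ for every $D$. Let $y_j\to y$ and $\Psi_j\to\Psi$, and let $c_j$, $g_j$ and $p_j$ correspond to $\Psi_j$. For fixed $t$, generate all the vectors $Y^*$ from one standard normal vector, using symmetric square roots of their covariances. They converge to $Y^*_{t,y}$, which has a density. By (ii), the corresponding values of $g_j$ converge almost surely to $g(Y^*_{t,y})$. Hence $p_j(t,y_j)\to p(t,y)$ unless $\{g=t\}$ has positive Lebesgue measure. There are only countably many such $t$.

By (A.2) and (A.3), the function of $t$ in (2.4) is strictly below $c^Ty$ when $t<g_\lambda(y)$, and strictly above it when $t>g_\lambda(y)$. At each nonexceptional $t$, these strict inequalities persist for large $j$. Therefore $(g_j)_\lambda(y_j)\to g_\lambda(y)$, which is the required continuity.

Let $B$ have first row $c^T$ and remaining rows $(0,V_{22}^{1/2})$. Then $BB^T=V$ and $\|c\|^2=V_{11}$. Put $\theta=(0,V_{22}^{-1/2}\delta)$. By (i), (ii) and the continuous mapping theorem, the first limit in (a) exists and is

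$$W=g(\theta+\xi)-c^T\theta .$$

Applying (i) with local parameter $\delta/\lambda$ gives $\lambda\sqrt N(\hat\mu_N-\mu,\hat\gamma_N)\xrightarrow{d}(0,\delta)+\lambda B\xi$. By (iii) and the continuity just proved, the second limit is

$$W_\lambda=g_\lambda(\theta+\lambda\xi)-c^T\theta .$$

Theorem 1(b) now gives (a).

For (b), form $B$, $c$ and $g$ from $\hat\Psi_N$. Write $v=Bw$ with $\|w\|^2=v^T\hat V^-v$, and put $y=(0,\lambda\sqrt N\hat V_{22}^{-1/2}\hat\gamma_N)$. The change in $\tilde\mu_N$ equals

$$\frac{g_\lambda(y+\lambda\sqrt N\,w)-g_\lambda(y)}{\lambda\sqrt N}.$$

By Theorem 1(a), its absolute value is at most $L\|c\|\|w\|=L(\hat V_{11}\,v^T\hat V^-v)^{1/2}$. ∎

## References

Bakry D, Ledoux M. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*. 1996; 123:259–281.

Breiman L. Heuristics of instability and stabilization in model selection. *The Annals of Statistics*. 1996; 24:2350–2383.

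Bühlmann P, Yu B. Analyzing bagging. *The Annals of Statistics*. 2002; 30:927–961.

Carroll RJ, Fan J, Gijbels I, Wand MP. Generalized partially linear single-index models. *Journal of the American Statistical Association*. 1997; 92:477–489.

Chakraborty A, Luo Y, Barber RF. Stability and accuracy trade-offs in statistical estimation. 2026; arXiv:2601.11701.

Claeskens G, Hjort NL. The focused information criterion. *Journal of the American Statistical Association*. 2003; 98:900–916.

Cohen J, Rosenfeld E, Kolter JZ. Certified adversarial robustness via randomized smoothing. *International Conference on Machine Learning*. 2019.

Dai D, Rigollet P, Zhang T. Deviation optimal learning using greedy Q-aggregation. *The Annals of Statistics*. 2012; 40:1878–1905.

Efron B. Estimation and accuracy after model selection. *Journal of the American Statistical Association*. 2014; 109:991–1007.

Gao HY, Bruce AG. WaveShrink with firm shrinkage. *Statistica Sinica*. 1997; 7:855–874.

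Hjort NL, Claeskens G. Frequentist model average estimators. *Journal of the American Statistical Association*. 2003; 98:879–899.

Iverson V, Kamath G, Mouzakis A, Smith A. Robust statistical estimators with bounded empirical sensitivity. 2026; arXiv:2605.21860.

Leung G, Barron AR. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*. 2006; 52:3396–3410.

Liang H, Liu X, Li R, Tsai CL. Estimation and testing for partially linear single-index models. *The Annals of Statistics*. 2010; 38:3811–3836.

Matthes TK, Truax DR. Tests of composite hypotheses for the multivariate exponential family. *The Annals of Mathematical Statistics*. 1967; 38:681–697.

Nemirovski A. Topics in non-parametric statistics. In: *Lectures on Probability Theory and Statistics (Saint-Flour 1998)*. Springer; 2000.

Pfanzagl J. On optimal median unbiased estimators in the presence of nuisance parameters. *The Annals of Statistics*. 1979; 7:187–193.

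Salman H, et al. Provably robust deep learning via adversarially trained smoothed classifiers. *Advances in Neural Information Processing Systems*. 2019.

Soloff JA, Barber RF, Willett R. Bagging provides assumption-free stability. *Journal of Machine Learning Research*. 2024; 25.

Yu Y, Thurston SW, Hauser R, Liang H. Model averaging procedure for partially linear single-index models. *Journal of Statistical Planning and Inference*. 2013; 143:2160–2170.
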